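# The Number of Folds and the Rate of Learning via Model Selection in the Partition Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcondes and Peixoto proposed to select a model by minimizing $k$-fold cross-validation over a lattice of candidates that encodes domain knowledge, and then to fit it on an independent sample. The gain over empirical risk minimization is governed by the dimension of the selected model. We determine this dimension for their main example, the lattice of all partitions of the $d$ coefficients of a linear regression. For isotropic inputs and a target with a bounded number of distinct coefficients, its large-sample order is $d/(k\log d)$ if $k\le d^{2/3-\gamma}$, and $d^{1/3}$ if $k\ge d^{2/3}\log d$. The number of folds therefore changes the exponent of $d$ in the excess risk. For Gaussian data and sample sizes proportional to $d$, we prove a deviation bound for the selected dimension in an arbitrary family of linear models, in which the log-cardinality of the family is divided by $k$. The polynomial gap between a fixed number of folds and leave-one-out persists in this regime. We also show that reusing the selection sample removes the gain, and that with few folds a polynomial-time restricted search generalizes polynomially better than the global minimum of the cross-validation error.

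## 1. Introduction

Prior information about a learning problem is often qualitative. One may know that many input variables have the same effect on the output without knowing which ones. Such information does not single out a small hypothesis space, but it does single out a collection of them, with one model for each way of grouping the variables.

Marcondes and Peixoto [19] call such structured collections Learning Spaces, and propose to choose among their models by cross-validation. In their simulations, searching the lattice of partitions of the regression coefficients often beats least squares, LASSO and ridge regression by an order of magnitude or more. The usual theory does not predict this. The lattice has $e^{\Theta(d\log d)}$ elements, so a remainder proportional to its log-cardinality exceeds the error of ordinary least squares.

This paper determines how much is gained. Cross-validation does not find the true groups. It divides them into many subgroups, which absorb almost all the noise in the selection sample. The selected model nevertheless contains the target and has dimension $o(d)$, so it can be fitted accurately on fresh data. How small this dimension is depends polynomially on the number of folds.

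## 2. Background

In learning via model selection, a sample of size $N$ is used to select a model $\hat{\mathcal M}$. A hypothesis is then learned in $\hat{\mathcal M}$, either from an independent sample of size $M$ or by reusing the first one. In the terminology of [19], the excess risk (type IV error) is the sum of the bias of $\hat{\mathcal M}$ (type III) and the estimation error within it (type II). Once the bias vanishes, the performance with an independent sample is decided by the complexity of $\hat{\mathcal M}$.

In [19] this complexity is handled through the assertion that $\hat{\mathcal M}$ converges to the simplest unbiased model $\mathcal M^\star$. The argument passes from convergence of the estimated risks to their equality with the true risks, and the assertion fails for $k$-fold cross-validation. For variable selection this failure is classical [22, 25]. It leaves open how large $\hat{\mathcal M}$ actually is.

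### 2.1. Related work

Oracle inequalities for cross-validation [16, 24] bound the risk of the hypotheses trained during selection, with a remainder that grows with the log-cardinality of the family. They do not control the dimension of the selected model. Li [17] proves asymptotic optimality under a summability condition that excludes families as rich as ours, and Birgé and Massart [6] show that penalties of Mallows' type overfit in rich families. The large-sample expansion in Theorem 4.2 is of the kind used by Zhang [25] and Shao [22]. Our contribution is the analysis of its minimizer.

The choice of the number of folds is listed as open in [2]. For the families studied in [1, 3], it affects constants and second-order terms. Nachum, Urbanke and Weinberger [20, 21] study its effect on the accuracy of risk estimation for a single algorithm.

Groups of equal coefficients can be recovered by penalization [13], and cross-validation has been used to choose a number of groups that are re-estimated on each training set [26]. These are different procedures. Here, as in [19], each partition is itself a candidate and is the same in every fold.

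Our analysis is related to random number partitioning and subset sum [4, 12, 18, 23]. Those results concern independent vectors, whereas we must balance sets chosen after seeing the data. We use a deterministic lemma that combines the Fourier method of [7, 11] with an inequality of Kovrijkine [14].

### 2.2. Main contributions

The table shows the order of $N/\sigma^2$ times the type IV error, where $\sigma^2$ is the noise variance. It refers to isotropic inputs, a bounded number of distinct coefficients, and $M=N$ large.

| Procedure | Folds | Order |
|---|---|---|
| Ordinary least squares | none | $d$ |
| Variable selection lattice, independent sample | any | $d$ |
| Partition lattice, reusing | any | $d$ |
| Partition lattice, independent sample | $k\le d^{2/3-\gamma}$ | $d/(k\log d)$ |
| Partition lattice, independent sample | $k\ge d^{2/3}\log d$ | $d^{1/3}$ |
| Restricted search, independent sample, Gaussian data | any | $d^{1/3}$ |

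The main result is Theorem 4.1, which gives the fourth and fifth rows. It applies to every isotropic input law and every independent noise with finite variance. The second result, Theorem 5.1, is a finite-sample bound for any family of linear models. Theorem 5.2 shows that a fixed number of folds is polynomially worse than leave-one-out already at $N=8d$.

### 2.3. Paper structure

Section 3 fixes the framework. Sections 4 and 5 state the large-sample and finite-sample results. Section 6 treats reusing, the choice of Learning Space and the search algorithm. Section 7 has final remarks. Proofs are in Section 8 and Appendix A.

## 3. Model selection in linear regression

Let $Y=\langle a^\star,X\rangle+\varepsilon$ with $X\in\mathbb R^d$ and $d\ge2$. We assume that $\Sigma=\mathbb E XX^\top$ is finite and invertible, and that $\varepsilon$ is centered, independent of $X$, and has variance $\sigma^2\in(0,\infty)$. The quadratic risk is $L(a)=\sigma^2+\|a-a^\star\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^\top\Sigma v$. Norms and distances without a subscript are Euclidean. The inputs are *isotropic* if $\Sigma$ is a multiple of the identity.

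A model is a linear subspace $\mathcal M\subset\mathbb R^d$, and its complexity is its dimension. The letters $c,C$ denote positive universal constants that may change from line to line.

### 3.1. Model risk estimation

An i.i.d. sample $(\mathbf X,\mathbf Y)$ of size $N$ is divided into $k\ge2$ equal folds $(\mathbf X_j,\mathbf Y_j)$. Let $\hat a_{\mathcal M}$ be the least squares estimator in $\mathcal M$, and $\hat a^{(j)}_{\mathcal M}$ the one computed without fold $j$. Write $\hat a=\hat a_{\mathbb R^d}$. The selected model $\hat{\mathcal M}$ minimizes
$$\hat L(\mathcal M)=\frac1N\sum_{j=1}^k\|\mathbf Y_j-\mathbf X_j\hat a^{(j)}_{\mathcal M}\|^2$$
over the candidates. Our results do not depend on how ties are broken.

### 3.2. Target model and estimation errors

The *partition lattice Learning Space* consists of the models
$$\mathcal M_\pi=\{a:\ a_i=a_j\text{ whenever }i,j\text{ are in the same block of }\pi\},$$
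where $\pi$ is a partition of $\{1,\dots,d\}$. The dimension of $\mathcal M_\pi$ is the number of blocks $|\pi|$.

Let $\pi^\star$ be the partition into level sets of $a^\star$, with $s$ blocks of sizes $d_1,\dots,d_s$. Then $\mathcal M^\star=\mathcal M_{\pi^\star}$, and $a^\star\in\mathcal M_\pi$ exactly when $\pi$ refines $\pi^\star$. The maximum discrimination error of [19] is
$$\epsilon^\star=\min\{\operatorname{dist}_\Sigma(a^\star,\mathcal M_\pi)^2:\ a^\star\notin\mathcal M_\pi\},$$
with $\epsilon^\star=\infty$ if $s=1$.

The type III error is zero exactly when $a^\star\in\hat{\mathcal M}$. We write $\tilde a$ for the least squares estimator in $\hat{\mathcal M}$ on an independent sample of size $M$, so its type IV error is $L(\tilde a)-L(a^\star)$.

## 4. Learning in the partition lattice with isotropic inputs

### 4.1. Dimension of the selected model

Put $r=k-1$ and $\beta=(2k-1)/(k-1)^2$, so that $2/r\le\beta\le3/r$. Let $z_i\sim\mathcal N(0,1)$ and $w_i\sim\mathcal N(0,I_r)$, $i\le d$, be independent. Denote by $\bar z_B,\bar w_B$ their averages over a set $B$, and define
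$$F(\pi)=\sum_{B\in\pi}f(B),\qquad f(B)=\sum_{i\in B}(z_i-\bar z_B)^2+\beta|B|\,\|\bar w_B\|^2.\tag{4.1}$$
This is the large-sample form of the cross-validation error. The $z_i$ are the errors of the least squares coefficients, and the $w_i$ are their contrasts between folds.

For distinct partitions, $F(\pi)-F(\pi')$ is a nonzero polynomial in these variables, so the minimizer is almost surely unique. Let $K_{d,k}$ be its number of blocks, with $K_{1,k}=1$.

**Theorem 4.1.** *For all $d,k\ge2$, with probability at least $1-C/d$,*
$$c\Big(d^{1/3}+\frac d{k\log d}\Big)\le K_{d,k}\le C\Big(d^{1/3}+\frac{d\log d}k\Big).\tag{4.2}$$
*For each $\gamma\in(0,2/3)$ there is $C_\gamma$ such that, if $k\le d^{2/3-\gamma}$, then with probability at least $1-C_\gamma/d$,*
$$K_{d,k}\le C_\gamma\frac d{k\log d}.\tag{4.3}$$
*The same bounds hold for $\mathbb EK_{d,k}$.*

Informally, grouping the $z_i$ into $K$ intervals leaves a sum of squares of order $d/K^2$. A block chosen without looking at the $w_i$ pays a penalty with mean $\beta r\in[2,3]$. These two terms balance at $K\approx d^{1/3}$. However, the penalty of a block depends on only $k-1$ linear statistics. Among about $k\log d$ indices there are enough subsets to make all of them polynomially small, so larger blocks can be split almost for free.

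### 4.2. Estimation errors on $\hat{\mathcal M}$

**Theorem 4.2.** *Assume the inputs are isotropic and the candidates form the partition lattice. Fix $d$ and $k$, and let $N,M\to\infty$. Then $\mathbb P(a^\star\in\hat{\mathcal M})\to1$ and, in distribution,*
$$\dim\hat{\mathcal M}\to K:=\sum_{l=1}^sK_{d_l,k},\qquad\frac M{\sigma^2}\big(L(\tilde a)-L(a^\star)\big)\to\chi^2_K.$$
*The summands are independent, and $\chi^2_K$ is conditionally chi-squared with $K$ degrees of freedom.*

**Corollary 4.3.** *Up to constants depending only on $s$ and $\gamma$, the common mean of these two limits is*
$$\mathbb EK\asymp\begin{cases}d/(k\log d),&k\le d^{2/3-\gamma},\\ d^{1/3},&k\ge d^{2/3}\log d.\end{cases}$$

In particular, for fixed $s$ the limit of $\mathbb P(\hat{\mathcal M}=\mathcal M^\star)$ is $O(1/d)$ by (4.2). Even so, the gain over least squares is unbounded as $d$ grows. It has order $\log d$ with four or ten folds, and order $d^{2/3}$ with many folds.

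**Remark 4.4.** No limit is needed if the noise is Gaussian and the design is fixed with $\mathbf X_j^\top\mathbf X_j=(N/k)I$. After rescaling, an example is a one-way layout with one replicate per fold. If distinct coefficients differ by at least $C\sigma\sqrt{\log d/N}$, then $\dim\hat{\mathcal M}$ equals a variable distributed as $K$ with probability at least $1-C/d$.

## 5. Deviation bounds with Gaussian data

In this section $X\sim\mathcal N(0,\Sigma)$, the noise is Gaussian, and $N\ge8d$. Any divisor $k\ge2$ of $N$ is allowed, including leave-one-out, $k=N$.

### 5.1. Arbitrary candidate models

**Theorem 5.1.** *Let $\mathbb C$ be a family of $J$ linear models, which may depend measurably on $\hat a$, and let*
$$R=\min_{\mathcal M\in\mathbb C}\Big\{\frac N{\sigma^2}\operatorname{dist}_\Sigma(\hat a,\mathcal M)^2+\dim\mathcal M\Big\}.$$
*For $x\ge1$, with probability at least $1-C/N-4e^{-x}$,*
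$$\dim\hat{\mathcal M}\le C\Big(R+x+\frac{\log J}k\Big),\qquad\|\hat a_{\hat{\mathcal M}}-\hat a\|_\Sigma^2\le\frac{C\sigma^2(R+x)}N.$$

The quantity $R$ measures how well simple candidates approximate the noisy estimate $\hat a$. Adding candidates can only decrease it, and their price is divided by the number of folds.

### 5.2. The partition lattice

Let $\kappa$ be the condition number of $\Sigma$, and put $R_0=(\kappa s^2d)^{1/3}$.

**Theorem 5.2.** *In the partition lattice, the following hold with probability at least $1-C/d$.*

*(a) If $N\epsilon^\star\ge C\sigma^2R_0$, then $a^\star\in\hat{\mathcal M}$.*

*(b) $c\sqrt{d/R_0}\le\dim\hat{\mathcal M}\le C(R_0+d\log d/k)$.*

*(c) If the inputs are isotropic, then $\dim\hat{\mathcal M}\ge c\sqrt{d/s}\,/(k+\log d)$.*

If $a^\star\in\hat{\mathcal M}$ and $M\ge d+2$, the inverse Wishart formula gives
$$\mathbb E\big[L(\tilde a)-L(a^\star)\mid\mathbf X,\mathbf Y\big]=\frac{\sigma^2\dim\hat{\mathcal M}}{M-\dim\hat{\mathcal M}-1}.$$
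Take isotropic inputs, bounded $s$, $M=N$ and the condition in (a). With high probability, this error has order $\sigma^2d^{1/3}/N$ for leave-one-out. For any fixed $k$ its order is at least $\sigma^2\sqrt d/(N\log d)$.

## 6. Reusing, the Learning Space and the search

The gain depends on the second sample.

**Proposition 6.1.** *In the setting of Theorem 4.2, $N(L(\hat a_{\hat{\mathcal M}})-L(a^\star))/\sigma^2$ converges in distribution to a variable whose mean lies between $d-C(s^2d)^{1/3}$ and $d$. In the setting of Theorem 5.2, $\|\hat a_{\hat{\mathcal M}}-\hat a\|_\Sigma^2\le C\sigma^2R_0/N$ with probability at least $1-C/d$.*

A simple target model is not enough to produce the gain. Consider the variable selection Learning Space, which consists of all coordinate subspaces. The next statement is a form of the classical inconsistency, included for comparison.

**Proposition 6.2.** *With isotropic inputs, fixed $d,k$ and $N\to\infty$, variable selection retains every active variable. It retains each inactive variable independently, with limiting probability greater than $0.08$.*

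Thus, for a target with a bounded number of active variables, the partition lattice is better than the variable selection lattice by an unbounded factor, although the latter was designed for sparsity.

Finally, [19] poses the problem of bounding the gap between a lattice search and the global minimum of $\hat L$. Closing this gap can be harmful. For $1\le K\le d$, let $\pi_K$ minimize $\operatorname{dist}(\hat a,\mathcal M_\pi)$ among partitions with $K$ blocks. This is one-dimensional clustering. Optimal blocks are intervals of the sorted coefficients [9], so dynamic programming finds them in polynomial time.

**Proposition 6.3.** *In the setting of Section 5, minimize $\hat L$ only over $\mathcal M_{\pi_1},\dots,\mathcal M_{\pi_d}$. For every $k\ge2$, with probability at least $1-C/d$, Theorem 5.2(a) holds and $c\sqrt{d/R_0}\le\dim\hat{\mathcal M}\le CR_0$.*

## 7. Final Remarks

The results confirm that cross-validation in a Learning Space built from domain knowledge can outperform empirical risk minimization by orders of magnitude. Three features produce the polynomial gain: simple candidates approximate the noisy estimate, the folds are numerous enough to enforce a penalty, and the final fit uses fresh data. The procedure does not attain the error $\sigma^2s/M$ of fitting the target model.

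Some questions remain open. For $d^{2/3-o(1)}\le k\le d^{2/3}\log d$, the bounds (4.2) differ by a factor of order at most $\log^2d$. For few folds, a random design and $N$ proportional to $d$, we prove the lower bound of Theorem 5.2(c) but not the exact order. We have not analyzed the particular stochastic search simulated in [19], and we have not tracked constants.

## 8. Proof of results

"With high probability" means with probability at least $1-C/d$. By enlarging constants, we may assume that $d$ is large, or that $N$ is large in Theorem 5.1. We write $P_{\mathcal M}$ for the orthogonal projector on $\mathcal M$, $P_\pi$ for $P_{\mathcal M_\pi}$, and $W$ for the matrix with rows $w_i$. Then
$$F(\pi)=\operatorname{dist}(z,\mathcal M_\pi)^2+\beta\|P_\pi W\|_F^2.$$

Besides Chernoff's bounds and Gaussian concentration, we use three standard facts.

**(F1)** A ball of radius $t$ in $\mathbb R^q$ has volume at most $(2\pi et^2/q)^{q/2}$. Hence $\mathbb P(\|g\|\le u\sqrt q)\le(\sqrt e\,u)^q$ for $g\sim\mathcal N(y,I_q)$ and any $y$.

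**(F2)** [8] With probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times q$ standard Gaussian matrix, $n\ge q$, are within $\sqrt q+t$ of $\sqrt n$.

**(F3)** [15, Lemma 1] Let $Q=\sum\lambda_ig_i^2$, with $\lambda_i\ge0$ and $g_i$ independent standard normal. Each of the events $Q-\mathbb EQ>2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x$ and $\mathbb EQ-Q>2\|\lambda\|_2\sqrt x$ has probability at most $e^{-x}$.

### 8.1. Two preliminary lemmas

Let $S_j=\mathbf X_j^\top\mathbf X_j$, $S=\sum_jS_j$ and $S_{-j}=S-S_j$. Let $\hat\varepsilon=\mathbf Y-\mathbf X\hat a$ and $g_j=\mathbf X_j^\top\hat\varepsilon_j$, so that $\sum_jg_j=0$. The selected model minimizes $\mathcal G(\mathcal M)=N\hat L(\mathcal M)-\|\hat\varepsilon\|^2$.

**Lemma 8.1.** *Assume each $S_{-j}$ is invertible. Put $P=P_{\mathcal M}$ and $\Delta=\hat a-\hat a_{\mathcal M}$. Then*
$$\mathcal G(\mathcal M)=\Delta^\top S\Delta+\sum_jv_j^\top(2S_{-j}+S_j)v_j,$$
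*where $v_j\in\mathcal M$ solves $PS_{-j}v_j=P(g_j+S_j\Delta)$.*

*Proof.* Let $v_j=\hat a_{\mathcal M}-\hat a^{(j)}_{\mathcal M}$. Subtracting the normal equations of the two estimators gives
$$PS_{-j}v_j=P\mathbf X_j^\top(\mathbf Y_j-\mathbf X_j\hat a_{\mathcal M})=P(g_j+S_j\Delta).$$
Now expand $\|\mathbf Y_j-\mathbf X_j\hat a_{\mathcal M}+\mathbf X_jv_j\|^2$, sum over $j$, and use $\|\mathbf Y-\mathbf X\hat a_{\mathcal M}\|^2=\|\hat\varepsilon\|^2+\Delta^\top S\Delta$. ∎

The next lemma records the classical order of scalar quantization error [10].

**Lemma 8.2.** *(a) For $z\in\mathbb R^d$ and an integer $m\ge1$, some partition with at most $2m$ blocks has $\operatorname{dist}(z,\mathcal M_\pi)^2\le m^{-2}\sum_i(1+|z_i|)^4$.*

*(b) Let $y$ be Gaussian with any mean and covariance $I_d$, and let $A$ be a fixed invertible matrix. With high probability, $\operatorname{dist}(y,A\mathcal M_\pi)^2\ge cd/|\pi|^2$ for all $\pi$ with $|\pi|\le\sqrt d$.*

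*Proof.* (a) Group the indices by the value of $\lfloor mz_i/(1+|z_i|)\rfloor$. If $z_j$ has the least modulus in the block of $i$, then
$$|z_i-z_j|\le(1+|z_i|)(1+|z_j|)/m\le(1+|z_i|)^2/m.$$

(b) There are at most $K^d$ partitions with $K$ blocks. By (F1), the probability that one of them has distance at most $c\sqrt{d-K}/K$ is at most $K^K(\sqrt e\,c)^{d-K}$. For small $c$ this is at most $e^{-2d}$. Sum over $K\le\sqrt d$. ∎

### 8.2. Proof of Theorem 4.1

Let $\hat\pi$ minimize $F$. By Chebyshev's inequality, with high probability
$$\sum_iz_i^2\le2d,\qquad\sum_iz_i^4\le4d.\tag{8.1}$$
For disjoint nonempty $B,B'$, the analysis of variance identity gives
$$f(B\cup B')-f(B)-f(B')=\frac{|B||B'|}{|B|+|B'|}\Big[(\bar z_B-\bar z_{B'})^2-\beta\|\bar w_B-\bar w_{B'}\|^2\Big].\tag{8.2}$$
Merging cannot improve $\hat\pi$, so any two of its blocks satisfy
$$\|\bar w_B-\bar w_{B'}\|\le\sqrt r\,|\bar z_B-\bar z_{B'}|.\tag{8.3}$$

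**Step 1: the lower bound $d^{1/3}$.** Let $\pi_0$ be given by Lemma 8.2(a) with $m=\lceil d^{1/3}\rceil$. It depends only on $z$, so its penalty is conditionally distributed as $\beta\chi^2_{r|\pi_0|}$. Hence
$$F(\hat\pi)\le F(\pi_0)\le Cd^{1/3}\tag{8.4}$$
in expectation, and also with high probability by (8.1) and (F3). Lemma 8.2(b) now gives $|\hat\pi|\ge cd^{1/3}$.

**Step 2: the upper bound in (4.2).**

**Lemma 8.3.** *With high probability, for every real $n>0$, $\hat\pi$ has at most $C(dn)^{1/5}d^{4n/r}$ blocks of size at most $n$.*

*Proof.* We may assume $n\ge1$. Put $\tau_n=d^{-4n/r}/(2\sqrt n)$, which decreases with $n$. For integer $n$ there are at most $d^{2n}$ pairs of disjoint nonempty sets of size at most $n$. By (F1), each pair has $\|\bar w_B-\bar w_{B'}\|\le\sqrt r\,\tau_n$ with probability at most $d^{-4n}$. Summing over $n$ and using (8.3), we find that with high probability, for every $n$, the means $\bar z_B$ of the blocks of size at most $n$ are $\tau_n$-separated.

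Suppose $q\ge4$ blocks have size in $(n/2,n]$. At least $q/2$ of them have $|\bar z_B|\ge q\tau_n/8$. By Jensen's inequality and (8.1),
$$\frac q2\cdot\frac n2\Big(\frac{q\tau_n}8\Big)^4\le\sum_{B\in\hat\pi}|B|\bar z_B^4\le4d.$$
Thus $q\le C(dn)^{1/5}d^{4n/r}$, which also holds if $q<4$. Sum this bound over $n,n/2,n/4,\dots$ ∎

Take $n=\min(d^{2/3},r/\log d)$. There are at most $Cd^{1/3}$ blocks of size at most $n$, and at most $d/n$ others. This proves the upper bound in (4.2).

**Step 3: splitting a set.** For the remaining bounds we may assume $r\le d$. Put
$$b=r\log d,\qquad\omega^2=r+\log d.$$
Let $\mathcal E$ be the event on which (8.1) holds, $z_i^2+\|w_i\|^2\le C\omega^2$ for all $i$, and
$$\#\big\{i:\ |z_i-\mu-\langle\phi,w_i\rangle|\le t,\ \ |\sin(\langle\theta,w_i\rangle-\psi)|\le\eta\big\}\le C_0(t\eta d+b)\tag{8.5}$$
for all $|\mu|\le d$, $\|\phi\|\le2$, $1\le\|\theta\|\le d^3$, $\psi\in\mathbb R$, $t\in[1/d,d]$ and $\eta\in[1/d,1]$.

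This event has high probability. Indeed, fix the parameters. Given $w_i$, the first condition in (8.5) has probability at most $t$. The second has probability at most $C\eta$, since a normal variable of variance at least one has bounded density modulo the period of the sine. The count therefore exceeds $Ct\eta d+x$ with probability at most $e^{-x}$.

Apply this with $x$ a large multiple of $b$, for dyadic $t,\eta$ and for $\mu,\phi,\theta,\psi$ in nets of mesh $d^{-3}$, with $\psi$ in one period. There are $d^{Cr}=e^{Cb}$ choices. When all $\|w_i\|\le d$, moving to the net changes each left side inside the braces by at most $1/d$. This proves (8.5).

For a nonempty set $U$, define
$$D(U)=\min_{\|\phi\|\le2}\sum_{i\in U}\big|z_i-\bar z_U-\langle\phi,w_i-\bar w_U\rangle\big|.$$
Recentering shows that $D(U')\le2D(U)$ whenever $U'\subset U$.

**Lemma 8.4.** *There is $C_1\ge1$ such that the following holds on $\mathcal E$. If $A\ge1$, $|U|=n\ge C_1A^4b$ and $D(U)\le An^2/d$, then $D(U)\ge1/d$, and $U$ splits into nonempty sets $B,B'$ with*
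$$f(B)+f(B')\le f(U)-\frac{D(U)^2}{16n}.$$

*Proof.* Write $D=D(U)$ and $x_i=w_i-\bar w_U$. Let $\phi$ attain the minimum, and put $\zeta_i=z_i-\bar z_U-\langle\phi,x_i\rangle$. We use (8.5) with $\mu=\bar z_U-\langle\phi,\bar w_U\rangle$. If $D<1/d$, then $t=1/d$ and $\eta=1$ give $n\le C_0(1+b)$, which is false for large $C_1$.

The optimality condition for $\phi$ provides numbers $m_i\in[-1,1]$ such that
$$m_i\zeta_i=|\zeta_i|,\qquad\langle\phi,v\rangle=2\|v\|,\qquad\text{where }v=\sum_{i\in U}m_ix_i.$$
Call $i$ *central* if $|\zeta_i|\le2D/n$. At least $n/2$ indices are central. Let $\rho^2=Cn\omega^2$, with $C$ so large that $\sum_U\|x_i\|^2\le\rho^2/4$.

Assign each $i\in U$ independently to $T_0,T_1,T_2$ with probabilities $15/16,1/32,1/32$. Give each $i\in T_0$ an independent sign $\epsilon_i$ with mean $m_i$. By the inequalities of Markov and Chebyshev, each of the following fails with probability at most $1/4$:

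1. the vector $y=\frac{15}{16}v-\sum_{T_0}\epsilon_ix_i$ has norm at most $\rho$;
2. $\sum_{T_1\cup T_2}|\zeta_i|\le D/4$;
3. both $T_1$ and $T_2$ contain at least $n/128$ central indices.

Fix an outcome satisfying all three.

Apply (8.5) with $t=2An/d$, $\psi=\langle\theta,\bar w_U\rangle$ and $\eta=c/A$. These values are admissible because $A^4\le d$. For small $c$ and large $C_1$, at most $n/256$ central indices have $|\sin\langle\theta,x_i\rangle|\le\eta$. Therefore
$$\sum_{i\in T_l}\sin^2\langle\theta,x_i\rangle\ge\Lambda:=\frac{\eta^2n}{256}\qquad(l=1,2,\ \ 1\le\|\theta\|\le d^3).$$
Set $\delta=1/(32d)$. Then $2\Lambda/\delta\le d^3$ and, since $\omega^2\log(2r)\le3b$,
$$\frac{\rho^2}\Lambda\log(2r)+r\log\frac{2\Lambda}\delta\le CA^2b,\qquad\Lambda\ge cC_1A^2b.$$
For large $C_1$, Lemma A.1 applies. It gives signs $\epsilon_i$ on $T_1\cup T_2$ for which $V=\sum_U\epsilon_ix_i$ is within $2\delta$ of $\frac{15}{16}v$. In particular, $\langle\phi,V\rangle\ge2\|V\|-8\delta$.

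On $T_0$ we have $\epsilon_i\zeta_i=|\zeta_i|$, so property 2 gives $\sum_U\epsilon_i\zeta_i\ge D/2$. Since $8\delta\le D/4$,
$$Z:=\sum_{i\in U}\epsilon_i(z_i-\bar z_U)=\sum_{i\in U}\epsilon_i\zeta_i+\langle\phi,V\rangle\ge\frac D4+2\|V\|.$$
As $Z>0$, both signs occur. Split $U$ by sign. The right side of (8.2) equals
$$\frac n{4|B||B'|}\big(Z^2-\beta\|V\|^2\big),$$
which is at least $D^2/(16n)$ because $\beta\le3$. ∎

**Step 4: localization.** We do not know in advance that the blocks of $\hat\pi$ meet the hypothesis of Lemma 8.4. An induction over scales supplies it.

**Lemma 8.5.** *Let $0<\alpha\le1$, $A=128\alpha^{-3/2}$ and $n_\alpha=C_1A^4b$, and assume $n_\alpha\le\alpha d/2$. On $\mathcal E$, every family of blocks of $\hat\pi$ covering at least $\alpha d$ indices has a subfamily whose union $U$ satisfies*
$$n_\alpha/2\le|U|<n_\alpha,\qquad D(U)\le A|U|^2/d,$$
*and whose means $\bar z_B$ lie in an interval of length at most $A|U|/d$.*

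*Proof.* Weigh an interval by the total size of the blocks of the family whose means it contains. By (8.1), $I_0=[-2/\sqrt\alpha,2/\sqrt\alpha]$ has weight at least $\alpha d/2$. Let $I_t$ be the heavier half of $I_{t-1}$. Denote by $\ell_t$ its length, by $U_t$ the union of the corresponding blocks, and put $u_t=|U_t|$. Since $u_t\ge u_{t-1}/2$,
$$\ell_t\le u_t\ell_0/u_0\le Au_t/(16d).$$

We claim that $D(U_t)\le2u_t\ell_t$ as long as $u_t\ge n_\alpha$. For $t=0$, this follows from $D(U_0)\le\sqrt{2du_0}$. If it holds at $t-1$, then
$$D(U_t)\le2D(U_{t-1})\le16u_t\ell_t\le Au_t^2/d.\tag{8.6}$$

Suppose $u_t\ge n_\alpha$. Merging all the blocks in $U_t$ does not increase the penalty, and increases the sum of squares by at most $u_t\ell_t^2/4$. By (8.6) and Lemma 8.4, splitting the merged block then decreases $F$ by at least $D(U_t)^2/(16u_t)$. The optimality of $\hat\pi$ gives $D(U_t)\le2u_t\ell_t$, as claimed.

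Lemma 8.4 also gives $D(U_t)\ge1/d$ at these steps. Since $\ell_t\to0$, there is a first $t$ with $u_t<n_\alpha$. Inequality (8.6) still holds for this $t$, and $U=U_t$ has the required properties. ∎

Take $\alpha=1/2$, so that $n_\alpha=Cb$. If $n_\alpha>d/4$, the bound $|\hat\pi|\ge cd/b$ is trivial. Otherwise, the blocks of size at least $n_\alpha$ cover fewer than $d/2$ indices, since a nonempty union of them cannot have size below $n_\alpha$. Hence $|\hat\pi|\ge d/(2n_\alpha)$. This completes the proof of (4.2).

**Step 5: the upper bound (4.3).** Assume $r\le d^{2/3-\gamma}$, with $d$ large in terms of $\gamma$. By Lemma 8.3, the number of blocks of size at most $\gamma r/8$ is at most $Cd^{1/3+\gamma/2}\le d/b$.

Let $h_0\ge2$ be a large constant depending on $\gamma$. We claim that, with high probability, for every $h\in\{h_0,2h_0,4h_0,\dots\}$ with $h\le8\gamma^{-1}\log d$, the blocks with size in $(b/(2h),b/h]$ cover fewer than $d/h^2$ indices.

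Given the claim, there are at most $2d/(bh)$ such blocks for each $h$. There are also at most $h_0d/b$ blocks larger than $b/h_0$. These size ranges cover all blocks, and summing proves (4.3).

Suppose the claim fails for some $h$ on $\mathcal E$. Apply Lemma 8.5 with $\alpha=h^{-2}$, so that $A=128h^3$ and $n_\alpha=Ch^{12}b\le\alpha d/2$. We obtain disjoint sets $B_1,\dots,B_m$ of size at most $b$, with union $U$ of size $u$, such that
$$b\le u\le Ch^{12}b,\qquad hu/b\le m\le Ch^{13}.$$
By the lemma and (8.3), they satisfy

(i) $\|\bar w_{B_l}-\bar w_{B_1}\|\le\sqrt r\,Au/d$ for all $l$;

(ii) $D(U)\le Au^2/d$.

We show that such a configuration is unlikely to exist. For given $h,u,m$, there are at most $\binom dum^u\le(edm/u)^u$ choices of the sets. Fix one.

Conditioning on $\bar w_{B_1}$ and using (F1), the probability of (i) is at most $(\sqrt{eb}\,Au/d)^{r(m-1)}$. Here
$$\sqrt{eb}\,Au/d\le C_\gamma r^{3/2}(\log d)^{17}/d\le d^{-\gamma}.$$
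So (i) has probability at most $e^{-\gamma bm/2}\le e^{-\gamma hu/2}$.

Next condition on $W$, and use the nets of Step 3 for $\mu$ and $\phi$. On $\mathcal E$, (ii) places $(z_i)_{i\in U}$ within $\ell_1$-distance $2Au^2/d$ of one of $e^{Cb}$ points determined by $W$. An $\ell_1$-ball of radius $t$ in $\mathbb R^u$ has volume at most $(2et/u)^u$. This last event therefore has conditional probability at most $e^{Cb}(4eAu/d)^u$.

Multiplying the three bounds and using $b\le u$ gives
$$e^{Cb}(4e^2Am)^ue^{-\gamma hu/2}\le\big(Ch^{16}e^{-\gamma h/2}\big)^u\le e^{-4u}\le d^{-4},$$
provided $h_0$ is large. There are at most $d^3$ triples $(h,u,m)$, which proves the claim.

The bounds in expectation follow because $1\le K_{d,k}\le d$. ∎

### 8.3. Remaining results of Section 4

**Proof of Theorem 4.2.** Rescale so that $\Sigma=I$. Then $S_j/N\to I/k$ in probability. The vectors $\mathbf X_j^\top(\mathbf Y_j-\mathbf X_ja^\star)/(\sigma\sqrt{N/k})$ converge jointly to independent standard Gaussian vectors $\xi_j$. Consequently,
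$$\sqrt N(\hat a-a^\star)/\sigma\to z:=\sqrt k\,\bar\xi,\qquad g_j/(\sigma\sqrt{N/k})\to\xi_j-\bar\xi.$$

If $a^\star\notin\mathcal M$, then $\mathcal G(\mathcal M)\ge\Delta^\top S\Delta\to\infty$. If $a^\star\in\mathcal M$, then $\sqrt N\Delta/\sigma\to(I-P)z$ and $PS_j\Delta/\sqrt N\to0$. Lemma 8.1 gives, jointly over these models,
$$\frac{\mathcal G(\mathcal M)}{\sigma^2}\to\|(I-P)z\|^2+\beta\sum_j\|P(\xi_j-\bar\xi)\|^2=\|(I-P)z\|^2+\beta\|PW\|_F^2.\tag{8.7}$$
Here the columns of $W$ are $k-1$ orthonormal contrasts of the $\xi_j$, so $W$ is standard Gaussian and independent of $z$.

The selected partition thus converges in distribution to the unique minimizer of $F$ among the refinements of $\pi^\star$. This minimization separates into independent problems on the blocks of $\pi^\star$.

On the independent sample, $M/\sigma^2$ times the excess risk in a fixed unbiased model converges to $\chi^2_{\dim\mathcal M}$, by the same central limit theorem. Conditioning on $\hat{\mathcal M}$ finishes the proof. ∎

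**Proof of Corollary 4.3.** For the lower bounds, apply (4.2) to a block with $d_l\ge d/s$. For the second upper bound, apply it to every block. For the first, apply (4.3) with $\gamma/2$ to the blocks with $d_l\ge d/\log^2d$, and (4.2) to the others. ∎

**Proof of Remark 4.4.** Lemma 8.1 now gives $\mathcal G(\mathcal M_\pi)/\sigma^2=F(\pi)$ exactly, with $z$ replaced by $z+\sqrt Na^\star/\sigma$. With high probability, $|z_i|+\sqrt\beta\|w_i\|\le C\sqrt{\log d}$ for all $i$. If $a^\star$ is not constant on a block, separating the indices where it is largest then decreases $F$, by (8.2). So the minimizer refines $\pi^\star$, and on such partitions the shift has no effect. ∎

### 8.4. Results of Section 5

**Proof of Theorem 5.1.** A linear change of variables reduces the statement to $\Sigma=I$. By (F2), with probability at least $1-C/N$,
$$cNI\preceq S_{-j}\preceq S\preceq CNI\ \text{ for all }j,\qquad\|\hat\varepsilon\|^2\asymp N\sigma^2.\tag{8.8}$$
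On this event, the sum in Lemma 8.1 has order $N^{-1}\sum_j\|P(g_j+S_j\Delta)\|^2$. Moreover,
$$\sum_j\|S_j\Delta\|^2\le CN\,\Delta^\top S\Delta,\qquad\Delta^\top S\Delta=\min_{a\in\mathcal M}\|\mathbf X(\hat a-a)\|^2.$$
Let $G$ be the matrix with columns $g_j$. The triangle inequality gives, for all subspaces simultaneously,
$$\mathcal G(\mathcal M)\asymp N\operatorname{dist}(\hat a,\mathcal M)^2+N^{-1}\|P_{\mathcal M}G\|_F^2.\tag{8.9}$$

Let $u=\hat\varepsilon/\|\hat\varepsilon\|$, and let $u^{(j)}$ equal $u$ on fold $j$ and zero elsewhere. We have $\|Pg_j\|=\|\hat\varepsilon\|\sup_{v\in\mathcal M,\|v\|\le1}\langle\mathbf Xv,u^{(j)}\rangle$. Hence, on (8.8),
$$N^{-1}\|P_{\mathcal M}G\|_F^2\asymp\sigma^2T(\mathbf X\mathcal M),\qquad T(E):=N\sum_j\|P_Eu^{(j)}\|^2.\tag{8.10}$$

Rotations of $\mathbb R^N$ preserve both $\hat a$ and the law of $(\mathbf X,\mathbf Y)$. So $u$ is uniform on the sphere. Also, given $(\hat a,u)$, if $\mathcal M$ is determined by $\hat a$ and has dimension $K$, then $\mathbf X\mathcal M$ is a uniform $K$-dimensional subspace of $u^\perp$.

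Put $p_j=\|u^{(j)}\|^2$ and $n=N/k$. Then $(p_j)$ has the law of $(Q_j/\sum_lQ_l)$ for independent $Q_j\sim\chi^2_n$. We have $\mathbb EQ_j^2=n(n+2)$ and $\operatorname{Var}Q_j^2\le Cn^3$. Chebyshev's inequality gives, with probability at least $1-C/N$,
$$\sum_jp_j^2\le1.1\,(1/k+2/N)\le\min(3/4,\,4/k).$$

Condition on $\hat a$ and on such a $u$. The projections of the $u^{(j)}$ on $u^\perp$ have Gram matrix $\operatorname{diag}(p)-pp^\top\preceq\operatorname{diag}(p)$. Its eigenvalues $\lambda_l$ satisfy $1/4\le\sum\lambda_l\le1$ and $\sum\lambda_l^2\le4/k$.

Let $\Gamma$ have $K$ independent standard Gaussian columns in $u^\perp$. The variable $Q=\sum_j\|\Gamma^\top u^{(j)}\|^2$ has the form in (F3), with each $\lambda_l$ repeated $K$ times. Thus, for $t>0$,
$$\mathbb P(Q>2K+3t)\le e^{-t},\qquad\mathbb P(Q<K/8-32t/k)\le e^{-t}.$$

The column space $E$ of $\Gamma$ is uniform and independent of $\Gamma^\top\Gamma$. Since $K\le N/8$, with probability at least $1/2$ all singular values of $\Gamma$ have order $\sqrt N$, and then $Q\asymp T(E)$. By independence,
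$$\mathbb P\big(T(E)>C(K+t)\big)\le2e^{-t},\qquad\mathbb P\big(T(E)<cK-Ct/k\big)\le2e^{-t}.\tag{8.11}$$

Apply the first bound with $t=x$ to a model attaining $R$. By (8.9) and (8.10), $\mathcal G(\hat{\mathcal M})\le C\sigma^2(R+x)$. Since $\mathcal G(\hat{\mathcal M})\ge cN\|\hat a-\hat a_{\hat{\mathcal M}}\|^2$, the second assertion of the theorem follows.

Apply the second bound with $t=x+\log J$ to every candidate. Then
$$c\dim\hat{\mathcal M}-C(x+\log J)/k\le T(\mathbf X\hat{\mathcal M})\le C(R+x),$$
which proves the first assertion. ∎

**Proof of Theorem 5.2(a) and (b).** Let $\lambda_-,\lambda_+$ be the extreme eigenvalues of $\Sigma$, and put $z=\sqrt{N\lambda_-}(\hat a-a^\star)/\sigma$. Given a design with $S\succeq cN\Sigma$, this is a centered Gaussian vector with covariance at most $CI$. Gaussian concentration gives $\|z\|_4\le Cd^{1/4}$ with high probability.

Apply Lemma 8.2(a) with $m=\lceil(\kappa d/s)^{1/3}\rceil$, and let $\pi$ be the common refinement of the resulting partition and $\pi^\star$. Then
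$$R\le\frac{N\lambda_+}{\sigma^2}\operatorname{dist}(\hat a,\mathcal M_\pi)^2+|\pi|\le\frac{C\kappa d}{m^2}+2ms\le CR_0.\tag{8.12}$$
Theorem 5.1, with $x=\log d$ and $J\le d^d$, gives the upper bound in (b) and
$$\|\hat a_{\hat{\mathcal M}}-\hat a\|_\Sigma^2\le C\sigma^2R_0/N.\tag{8.13}$$

Given $\mathbf X$, apply Lemma 8.2(b) with $y=S^{1/2}\hat a/\sigma$ and $A=S^{1/2}$. With high probability,
$$\|\mathbf X(\hat a-\hat a_{\mathcal M_\pi})\|^2\ge c\sigma^2d/|\pi|^2\qquad\text{whenever }|\pi|\le\sqrt d.\tag{8.14}$$
Together with (8.13) and $S\preceq CN\Sigma$, this gives the lower bound in (b).

If $a^\star\notin\hat{\mathcal M}$, then $\hat{\mathcal M}$ lies in a hyperplane $\{a_i=a_j\}$ that misses $a^\star$. This hyperplane belongs to the lattice, so its $\Sigma$-distance from $a^\star$ is at least $\sqrt{\epsilon^\star}$. With high probability, the components of $\hat a-a^\star$ along the $\Sigma$-unit normals of all these hyperplanes, of which there are fewer than $d^2$, are at most $C\sigma\sqrt{\log d/N}$. Then (8.13) forces $\epsilon^\star\le C\sigma^2R_0/N$, which proves (a). ∎

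Part (c) needs a partition with a much smaller criterion than (8.12).

**Lemma 8.6.** *Let $z,W$ be as in (4.1), and $\omega^2=r+\log d$. With high probability, some refinement $\pi$ of $\pi^\star$ has*
$$\operatorname{dist}(z,\mathcal M_\pi)^2+\|P_\pi W\|_F^2\le Cs\omega^4.$$

*Proof.* Put $H=3\sqrt{\log d}$. With high probability all $|z_i|\le H$. Cover $[-H,H]$ by $O(\log d)$ disjoint intervals of length $1/H$. On each, the normal density varies by a bounded factor.

Fix one interval and one block of $\pi^\star$. Let $U$ be the set of indices of that block with $z_i$ in the interval, and put $\bar n=\mathbb E|U|$. It suffices to partition $U$ at cost $C\omega^4/\log d$. Each estimate below fails with probability at most $d^{-10}$, so all hold simultaneously with high probability.

We have $|U|\|\bar w_U\|^2\le C\omega^2$. Let $m=\lfloor\sqrt{\bar n}/(C_2\omega^2)\rfloor$ for a large constant $C_2$. If $m=0$, then $|U|\le C\omega^4$, and we keep $U$ as one block.

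Otherwise, cut the interval into $2m+1$ equal cells, with index sets $U_1,\dots,U_{2m+1}$. Chernoff's bounds give $|U_l|\asymp n:=\bar n/m\ge C_2\omega^2\sqrt{\bar n}$. Put $x_i=w_i-\bar w_U$. Conditionally on $z$, Gaussian tails and (F2) give the following, with constants independent of $C_2$:

- $\|x_i\|\le C\omega$ for every $i$;
- the sum of the $x_i$ over any run of consecutive cells has norm at most $C\omega\sqrt{\bar n}$;
- $\sum_{U_l}\langle\theta,x_i\rangle^2\ge cn$ for every $l$ and every unit vector $\theta$.

It follows that $\sum_{U_l}|\langle\theta,x_i\rangle|\ge cn/\omega$. By separation, the convex set $\{\sum_{U_l}t_ix_i:t_i\in[0,1]\}$ contains a ball of radius $cC_2\omega\sqrt{\bar n}$ about $\frac12\sum_{U_l}x_i$.

For large $C_2$ and each even $l$, we can therefore choose $t\in[0,1]^{U_l}$ with
$$\sum_{i\in U_1\cup\dots\cup U_{l-1}}x_i+\sum_{i\in U_l}t_ix_i=0.$$
As in [5], a vertex of this solution set has at most $r$ fractional coordinates. Rounding them independently at random shows that some choice of $t_i\in\{0,1\}$ leaves an error of at most $C\sqrt r\,\omega$.

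In each even cell, send the indices with $t_i=1$ to the preceding cell and the others to the following cell. This gives $m+1$ blocks. Each has at least $cn$ elements, spans at most three cells, and satisfies $\|\sum_Bx_i\|\le C\sqrt r\,\omega$. For the last block this uses $\sum_Ux_i=0$. The total cost is at most
$$\frac{C\bar n}{m^2H^2}+|U|\|\bar w_U\|^2+\frac{Cmr\omega^2}n\le\frac{C\omega^4}{\log d}.\qquad∎$$

**Proof of Theorem 5.2(c).** We may assume $\Sigma=I$ and $k\le\sqrt d$. Let $\nu$ be the unit vector along $\hat a-a^\star$. Rotating the inputs with the noise held fixed rotates $\nu$ and $G$ together. So $\nu$ is uniform and, given $\nu$, the columns of $(I-\nu\nu^\top)G$ lie in a uniform $r$-dimensional subspace of $\nu^\perp$. Here we used $\sum_jg_j=0$.

On an enlarged probability space, we may thus write $\nu=z/\|z\|$ and take this subspace to be spanned by $W'=(I-\nu\nu^\top)W$, with $z,W$ as in (4.1). Then $G=\nu\nu^\top G+W'\Theta$ for some matrix $\Theta$.

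With high probability, $\|z\|$ and the least singular value of $W'$ exceed $\sqrt d/2$, while $\|W^\top\nu\|\le C\omega$ and $\|\hat a-a^\star\|^2\le C\sigma^2d/N$. Applying (8.10) and (8.11) to $\mathbb R\nu$ and $\mathbb R^d$ also gives
$$\|G^\top\nu\|^2\le CN\sigma^2\log d,\qquad\|G\|_F^2\le CN\sigma^2d.$$
Hence $\|\Theta\|_F^2\le CN\sigma^2$. By (8.9), every refinement $\pi$ of $\pi^\star$ satisfies
$$\mathcal G(\mathcal M_\pi)\le C\sigma^2\big(\operatorname{dist}(z,\mathcal M_\pi)^2+\|P_\pi W\|_F^2+\omega^2\big).$$
Lemma 8.6 yields $\|\mathbf X(\hat a-\hat a_{\hat{\mathcal M}})\|^2\le\mathcal G(\hat{\mathcal M})\le C\sigma^2s\omega^4$. Now (8.14) gives $\dim\hat{\mathcal M}\ge c\sqrt{d/s}/\omega^2$. ∎

### 8.5. Results of Section 6

**Proof of Proposition 6.1.** By the joint convergence in the proof of Theorem 4.2, the limit is $\|P_\pi z\|^2=\|z\|^2-\operatorname{dist}(z,\mathcal M_\pi)^2$, where $\pi$ minimizes $F$ among the refinements of $\pi^\star$. By (8.4), the subtracted term has mean at most $C\sum_ld_l^{1/3}\le C(s^2d)^{1/3}$. The second assertion is (8.13). ∎

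**Proof of Proposition 6.2.** Biased models are eliminated as in Theorem 4.2. By (8.7), an inactive variable $i$ is retained in the limit exactly when $z_i^2>\beta\|w_i\|^2$. These events are independent. The function $t\mapsto\mathbb P(z_i^2>t)$ is convex and decreasing, and $\beta r\le3$. By Jensen's inequality, each event has probability at least $\mathbb P(z_i^2>3)>0.08$. ∎

**Proof of Proposition 6.3.** Let $\pi$ be the partition in (8.12) and $K=|\pi|$. Then $\pi_K$ is at least as close to $\hat a$ in Euclidean distance, so $R\le CR_0$ for the restricted family too. Apply Theorem 5.1 with $J=d$ and $x=\log d$. This gives the upper bound and (8.13), from which the other assertions follow as in Theorem 5.2. ∎

## Appendix A. Approximation by signed sums

We use the following result.

**Kovrijkine's inequality** [14, Lemma 1]. *Let $\Phi$ be analytic in $\{|\xi|<5\}$ with $|\Phi(0)|\ge1$, and put $\Phi^*=\max_{|\xi|\le4}|\Phi(\xi)|$. For every $E'\subset[0,1]$ of positive measure,*
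$$\sup_{[0,1]}|\Phi|\le\big(C/|E'|\big)^{\log\Phi^*/\log2}\sup_{E'}|\Phi|.$$

The reduction to a segment in the next proof is an idea that [14] attributes to Nazarov.

**Lemma A.1.** *There is a universal constant $C_*$ with the following property. Let $T_1,T_2$ be disjoint finite index sets, $x_i\in\mathbb R^r$, $\rho>0$ and $0<\delta\le1\le\Lambda$. Assume that, for $l=1,2$,*
$$\sum_{i\in T_l}\|x_i\|^2\le\rho^2,\qquad\sum_{i\in T_l}\sin^2\langle\theta,x_i\rangle\ge\Lambda\quad\text{whenever }1\le\|\theta\|\le2\Lambda/\delta,$$
*and that*
$$\Lambda\ge C_*\Big(\frac{\rho^2}\Lambda\log(2r)+r\log\frac{2\Lambda}\delta\Big).$$
*Then every $y$ with $\|y\|\le\rho$ is within $2\delta$ of a sum $\sum_{T_1\cup T_2}\epsilon_ix_i$ with $\epsilon_i=\pm1$.*

*Proof.* Let $E_l$ be the set of points at distance greater than $\delta$ from all signed sums over $T_l$. We show that $E_l$ fills less than half of any closed ball $\mathcal B$ of radius $3\rho$ whose center has norm at most $\rho$. This suffices: some $x$ with $\|x\|\le3\rho$ then has both $x\notin E_1$ and $y-x\notin E_2$.

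Fix $l$, and put $q=\rho^2/\Lambda$ and $\tau=\delta/\sqrt\Lambda$. Summing the hypothesis over the coordinate vectors $\theta$ gives $q\ge r$. Let $p$ be the density of $\sum_{T_l}\epsilon_ix_i+\tau g$, with independent uniform signs and an independent standard Gaussian vector $g$. Its characteristic function is
$$\hat p(\theta)=e^{-\tau^2\|\theta\|^2/2}\prod_{i\in T_l}\cos\langle\theta,x_i\rangle.$$

We have $|\cos t|\le e^{-(\sin^2t)/2}$, and $|\sin jt|\le j|\sin t|$ for positive integers $j$. Taking $j=\lceil1/\|\theta\|\rceil$ gives
$$|\hat p(\theta)|\le e^{-\Lambda\|\theta\|^2/8}\qquad(\|\theta\|\le1).$$
Using the hypothesis up to $\|\theta\|=2\Lambda/\delta$, and the Gaussian factor beyond, gives
$$|\hat p(\theta)|\le e^{-\Lambda/2}e^{-\tau^2\|\theta\|^2/4}\qquad(\|\theta\|\ge1).$$

Define the entire function $p_0(x)=(2\pi)^{-r}\int_{\|\theta\|\le1}e^{-\mathrm i\theta\cdot x}\hat p(\theta)\,d\theta$. Integrating the two bounds shows that, for real $x,v$,
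$$|p_0(x+\mathrm iv)|\le\Lambda^{-r/2}e^{2\|v\|^2/\Lambda},\tag{A.1}$$
$$|p(x)-p_0(x)|\le\tau^{-r}e^{-\Lambda/2}\le\Lambda^{-r/2}e^{-\Lambda/4}.\tag{A.2}$$
On $E_l$ we also have $p\le\tau^{-r}e^{-\Lambda/2}$. Therefore
$$|p_0|\le2\Lambda^{-r/2}e^{-\Lambda/4}\quad\text{on }E_l.\tag{A.3}$$

The second moment of $p$ is at most $\rho^2+r\le2\rho^2$. So the ball of radius $2\rho$ about the origin has mass at least $1/2$. By (F1), its volume is at most $\Lambda^{r/2}(8\pi eq/r)^{r/2}\le\Lambda^{r/2}e^{3q}$. By (A.2), for large $C_*$ it contains a point $x_0$ with
$$|p_0(x_0)|\ge\Lambda^{-r/2}e^{-5q}.$$
This point belongs to $\mathcal B$.

Suppose $E_l$ fills at least half of $\mathcal B$. Polar coordinates about $x_0$ give a boundary point $x'$ of $\mathcal B$ such that the set $E'=\{t\in[0,1]:x_0+t(x'-x_0)\in E_l\}$ satisfies $\int_{E'}rt^{r-1}dt\ge1/2$. In particular, $|E'|\ge1/(2r)$.

Let $\Phi(\xi)=p_0(x_0+\xi(x'-x_0))/p_0(x_0)$. Since $\|x'-x_0\|\le6\rho$, (A.1) gives $\Phi^*\le e^{Cq}$. Kovrijkine's inequality and (A.3) yield
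$$1\le e^{Cq\log(2r)}\cdot2e^{5q-\Lambda/4},$$
which is false when $C_*$ is large. ∎

## References

[1] S. Arlot. V-fold cross-validation improved: V-fold penalization. arXiv:0802.0566, 2008.

[2] S. Arlot and A. Celisse. A survey of cross-validation procedures for model selection. *Statistics Surveys* 4, 2010.

[3] S. Arlot and M. Lerasle. Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* 17, 2016.

[4] L. Becchetti, A. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale and L. Trevisan. On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.

[5] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.

[6] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138, 2007.

[7] S. Borst, D. Dadush and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. *SODA*, 2023.

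[8] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[9] W. Fisher. On grouping for maximum homogeneity. *J. Amer. Statist. Assoc.* 53, 1958.

[10] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[11] R. Hoberg and T. Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. *SODA*, 2019.

[12] N. Karmarkar, R. Karp, G. Lueker and A. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 1986.

[13] Z. Ke, J. Fan and Y. Wu. Homogeneity pursuit. *J. Amer. Statist. Assoc.* 110, 2015.

[14] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.* 129, 2001.

[15] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

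[16] G. Lecué and C. Mitchell. Oracle inequalities for cross-validation type procedures. *Electron. J. Stat.* 6, 2012.

[17] K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15, 1987.

[18] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 1998.

[19] D. Marcondes and C. Peixoto. Distribution-free deviation bounds and the role of domain knowledge in learning via model selection with cross-validation risk estimation. arXiv:2303.08777.

[20] I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

[21] I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.

[22] J. Shao. Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* 88, 1993.

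[23] P. Turner, R. Meka and P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT*, 2020.

[24] A. van der Vaart, S. Dudoit and M. van der Laan. Oracle inequalities for multi-fold cross validation. *Statistics & Decisions* 24, 2006.

[25] P. Zhang. Model selection via multifold cross validation. *Ann. Statist.* 21, 1993.

[26] Consistent selection of the number of groups in panel models via cross-validation. arXiv:2209.05474, 2022.
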